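# The Minimax Regret–Queue Length Tradeoff in Parallel-Server Queues with Stochastic Bilinear Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of jobs from $I$ classes on servers from $J$ classes, where each assignment earns a noisy reward whose mean is an unknown bilinear function of $d$-dimensional features. Kim and Vojnović obtained regret $\widetilde O((\sqrt I+d^2)\sqrt T+1/\delta)$ for this problem, where $\delta$ is the traffic slackness. We give an algorithm with regret $\widetilde O(d\sqrt{\ell T})$, where $\ell=\min\{d,\log(eJ)\}$, and with a smaller queue length bound. Its regret bound does not depend on $I$, on $\delta$, or on the number of servers in each class.

We also determine the tradeoff between regret and queue length. Let $\rho$ be the traffic intensity, $\mu$ the service rate, and $K=\min\{J,\rho\}$. With a budget of $B$ additional jobs in the mean queue length, the minimax regret over long horizons is

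$$
\widetilde\Theta\left(d\sqrt{\ell\rho T}+\sqrt{K\rho T/\mu}+\frac{K\rho T}{B+\sqrt{K\rho}}\right).
$$

The lower bound assumes $\rho\ge2$, $2\le d\le J$, and that either $K$ is bounded or $d\ge16\log K$.

**Index Terms:** Scheduling, Queueing, Bilinear Bandits, Minimax Regret, Stability.

## I. Introduction

This paper concerns service systems in which the value of processing a job depends on which server processes it. Compute clusters and platforms that route queries to language models are examples. The scheduler knows the features of jobs and servers, but must learn from noisy feedback how they determine rewards. It must also decide how long a job should wait for a good server when a worse one is free.

Kim and Vojnović [1] formulated this problem with bilinear mean rewards and combined optimistic estimation with proportional fair allocation. For a control parameter $V$, their main theorem bounds the regret by

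$$
\widetilde O\left(V+1/\delta+IT/V+d^2\sqrt T\right),
$$

and their mean queue length is $O(V+1/\delta)$. This regret bound grows with the number of job classes, although all classes share one parameter, and it diverges in heavy traffic. No lower bound is given in [1]. We identify which costs are unavoidable and remove the others.

### A. Summary of Contributions

- We propose an algorithm whose only tuning parameter is $V$. It does not use the horizon, the arrival rates, or the service rate. For fixed total arrival rate and service rate, its regret is $\widetilde O(V+T/V+d\sqrt{\ell T})$. The factor $I$ and the term $1/\delta$ disappear, and $d^2$ becomes $\min\{d^{3/2},d\sqrt{\log(eJ)}\}$.
- Its mean queue length is at most $\rho+\max\{1,\rho/\delta\}+2\rho V$ at every time step.
- We prove lower bounds that, under the conditions in the abstract, match the upper bound jointly in $T,B,d,J,\rho$ and $\mu$, up to powers of $\log T$.

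### B. Related Work

The closest work is [1], which builds on the model of Hsu et al. [2] with unstructured rewards. Van Kempen et al. [3] obtain polylogarithmic regret for unstructured payoffs by learning over the vertices of a known routing polytope. Their guarantee is asymptotic for a fixed instance, whereas ours is uniform over instances and respects a queue budget. Contextual queueing bandits [4] learn service rates and measure regret in queue length.

Tradeoffs between reward and queue length have been studied for two-sided markets [5] and for a single queue with controlled arrivals [6]. The order $1/B$ in our bound is the familiar heavy-traffic scaling, which also appears in [6]. We determine its coefficient for a system with many classes.

Bandits with cumulative constraints are treated in [7]–[10]. There, feedback is immediate and jobs do not wait. Subtracting a queue-based price from an optimistic reward, as we do, follows the drift-plus-penalty method [11] and its use in [8].

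Without queues, the factor $\sqrt{\log J}$ comes from keeping the design independent of the reward noise [12]. Queues obstruct this, because past rewards affect later prices. They also delay feedback and return a random number of samples per job. We borrow three tools to handle these difficulties:

- exploration that ignores current rewards, from Zanette et al. [13];
- clipped design updates, from Zhang, Ji and Zhou [14];
- induction over doubling epochs, as in Simchi-Levi and Xu [15].

Lemma A.4 is a one-sided matrix inequality with a changing normalization. Inequalities of this kind are due to [14] and Goranci et al. [16], and we prove the version we need. Our additions are the service rule with an overflow pool, the analysis of estimation error through the value of the allocation program, and the matching lower bound on the cost of queue control.

### C. Organization of the Paper

Section II defines the model. Section III gives the algorithm and its guarantees, Section IV the lower bounds, and Section V concluding remarks. Proofs of the theorems are in the Appendix.

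## II. Problem Formulation

We use the model of the main theorem of [1].

### A. System Assumptions

There are $I$ job classes and $J$ server classes. Class $j$ has $n_j\ge1$ servers, and $n=\sum_jn_j$. Job class $i$ has a known feature vector $u_i\in\mathbb R^{d_1}$, and server class $j$ has a known feature vector $v_j\in\mathbb R^{d_2}$.

Time is discrete and the system starts empty. In each step the scheduler matches some jobs to servers, with preemption allowed. A class-$i$ job matched to a class-$j$ server receives one unit of service and yields an observed reward with mean $r_{ij}=u_i^\top\Theta v_j$, where $\Theta$ is unknown.

Each job uses at most one server per step. The randomized rule in [1] can select the same job more than once in a step. Our algorithm never does, so its guarantees hold under either convention. Our lower bounds use the restriction. Without it, the oracle value below need not bound the attainable reward: if $\mu=1$ and all $r_{ij}=1$, copying each job to every server earns $n$ times that value.

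### B. Regret and Holding Costs

Let $\rho_i$ be the traffic intensity of class $i$. The oracle value is

$$
r^*=\max\Big\{\sum_{i,j}r_{ij}y_{ij}:\ y\ge0,\ \sum_jy_{ij}=\rho_i\ \ \forall i,\ \sum_iy_{ij}\le n_j\ \ \forall j\Big\}.
$$

If $S_{ij}(t)$ counts the assignments of type $(i,j)$ in step $t$, the regret is

$$
R(T)=r^*T-\sum_{t=1}^T\sum_{i,j}r_{ij}\,\mathbb E S_{ij}(t).
$$

Let $Q_i(t)$ count the class-$i$ jobs present after the arrival in step $t$, including those in service, and let $Q(t)=\sum_iQ_i(t)$. For costs $c_i\ge0$, the mean holding cost is $H(t;c)=\sum_ic_i\mathbb EQ_i(t)$.

### C. Additional Assumptions and Notation

*Arrivals and service times.* Independently in each step, at most one job arrives, and a class-$i$ job arrives with probability $\lambda_i$. Service requirements are independent geometric variables with mean $1/\mu$, hidden from the scheduler. Put $\lambda=\sum_i\lambda_i\in(0,1]$, $\rho_i=\lambda_i/\mu$ and $\rho=\lambda/\mu$.

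Write $S_i=\sum_jS_{ij}$ and $S=\sum_iS_i$. Each job in service leaves with probability $\mu$, and departures cannot outnumber arrivals. Hence every policy satisfies

$$
\sum_{t=1}^T\mathbb ES_i(t)\le\rho_iT. \tag{1}
$$

*Stability condition.* We assume $\delta=n-\rho>0$.

*Rewards.* Put $\theta=\mathrm{vec}(\Theta)$ and $z_{ij}=\mathrm{vec}(u_iv_j^\top)$, and assume $\|\theta\|_2\le1$ and $\|z_{ij}\|_2\le1$. Reward noises are 1-sub-Gaussian and independent of each other, of arrivals, and of service requirements. By (1), $R(T)\le2\rho T$.

*Notation.* Let

$$
D=d_1d_2,\qquad \ell=\min\{d_2,\log(eJ)\},\qquad K=\min\{J,\rho\}.
$$

By restricting to the spans of the features, one can always arrange $d_1\le I$ and $d_2\le J$. We write $\mathbf I$ for the identity matrix, $\|x\|_A^2=x^\top Ax$, and $\Pi$ for the projection onto $[-1,1]$. The notation $\widetilde O$ hides only powers of $\log(3DT)$.

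## III. Algorithm and Theoretical Guarantees

### A. Algorithm

The algorithm keeps one first-come-first-served *list* per server class and one common *pool*. Each job is placed on arrival and stays there until it departs.

*1) Prices.* Let $s_j=\lfloor\sqrt{n_j}\rfloor$ and $h_j=\lfloor Vn_j\rfloor+s_j$. When list $j$ holds $y$ jobs, its price is

$$
p_j(y)=34\,(y-n_j+s_j)^+/h_j .
$$

*2) Service.* The servers of class $j$ serve the oldest jobs of list $j$. All servers left free then serve the oldest jobs of the pool. The pool therefore never affects the lists.

*3) Bilinear bandit strategy.* Epoch $m\ge0$ consists of the steps $T_m\le t<2T_m$, where $T_m=2^m$. Set

$$
L_m=\log(3DT_m),\qquad \tau_m=\frac1{8L_m},\qquad a_m=\alpha\sqrt{\frac{\ell T_m}{DL_m}},
$$

where $\alpha$ is fixed in a warm-up. Let $\hat\theta_0=\hat\theta_1=0$. At the start of epoch $m\ge2$, compute

$$
M_m=\mathbf I+\sum zz^\top,\qquad \hat\theta_m=M_m^{-1}\sum z\xi. \tag{2}
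$$

The sums run over the features $z$ and rewards $\xi$ of all units served so far to jobs that joined a list in epoch $m-2$. The lag gives these jobs time to finish.

> **Algorithm 1** (input $V\ge0$)
>
> *Warm-up.* Send all arrivals to the pool until the first job to arrive has left. If it arrived in step $t_0$ and needed $\sigma_0$ units, set $\alpha=(t_0\sigma_0)^{-1/2}$. Restart the clock at $t=1$.
>
> At the start of epoch $m$, set $\Lambda\leftarrow T_m^{-1}\mathbf I$ and define $\hat f^m_{ij}=1+\Pi(z_{ij}^\top\hat\theta_m)$. In each step:
>
> 1. If a job arrives, let $i$ be its class and $Y_j$ the current length of list $j$. Compute the bonuses $b_{ij}=\min\{32,\,a_m\|z_{ij}\|^2_{\Lambda^{-1}}\}$. Choose $j$ to maximize the score $\hat f^m_{ij}+b_{ij}-p_j(Y_j)$, breaking ties by index.
>    - If the score is positive, append the job to list $j$. Set $\Lambda\leftarrow\Lambda+xx^\top$, where $x=z_{ij}\min\{1,\sqrt{\tau_m}/\|z_{ij}\|_{\Lambda^{-1}}\}$.
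>    - Otherwise, send the job to the pool.
> 2. Serve the lists, then the pool.

Since $\hat f^m+b\le34$, list $j$ never holds more than $n_j+\lfloor Vn_j\rfloor$ jobs. An arrival takes $O(JD^2)$ operations, and no allocation program is solved.

### B. Regret, Queue Length, and Holding Cost Bounds

*1) Regret Bound.* The following theorem is proved in Appendix A.

**Theorem III.1.** *There is a universal constant $C$ such that, for every $V\ge0$ and $T\ge1$, Algorithm 1 satisfies*

$$
R(T)\le C\left(\sqrt{D\ell\rho TL}+T\min\Big\{\frac KV,\sqrt{K\rho}\Big\}+\frac{\rho(V+L)L+DL^3}{\mu}\right),
$$

*where $L=\log(3DT)$ and division by $V=0$ is read as $+\infty$.*

The first term is the cost of learning, and the second is the cost of keeping the lists short. The third accounts for unfinished jobs and initial exploration.

**Corollary III.2 (Regret-optimized tuning).** *Let $d_1=d_2=d$ and treat $\lambda,\mu$ as constants. Then $R(T)=\widetilde O(V+T/V+d\sqrt{\ell T})$. In particular, $V=\sqrt{T/\ell}/d$ gives $R(T)=\widetilde O(d\sqrt{\ell T})$.*

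Here the term $D/\mu$ is absorbed because $R(T)\le2\rho T$ and $\min\{D,T\}\le\sqrt{DT}$. If $n$ is also fixed, as in the simplified bound of [1], we can take $d_2\le J\le n$. Then $V=\sqrt{T/d}$ gives regret $\widetilde O(\sqrt{dT})$.

*Comparison with [1].* The table compares the full bounds, using unit weights in [1] and omitting constants and logarithms.

| Term | Kim and Vojnović [1] | Algorithm 1 |
|---|---|---|
| Learning | $(d^2\sqrt n+dn)\sqrt T$ | $\sqrt{D\ell\rho T}+D/\mu$ |
| Control | at least $n^2IT/(\rho V)$ | at most $KT/V$ |
| Unfinished jobs | $nV/\mu+n^3/(\mu\delta)$ | $\rho(1+V)/\mu$ |
| Mean queue length | $nV+n^3/\delta$ | $1+\rho(1+V)+\rho/\delta$ |

Only $D/\mu$ has no counterpart in [1]. With $D\le IJ$, however,

$$
\min\{D/\mu,\rho T\}\le\sqrt{n^2IT/\mu}\le nV/\mu+n^2IT/(\rho V).
$$

Up to logarithms, our guarantee is therefore never worse.

*2) Queue Length and Holding Cost Bounds.* The next theorem is proved in Appendix B.

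**Theorem III.3.** *At every time step, Algorithm 1 satisfies*

$$
\mathbb EQ(t)\le\rho+\max\{1,\rho/\delta\}+2\rho V.
$$

*Consequently, $H(t;c)$ is at most $\max_ic_i$ times this quantity.*

Under the tuning of Corollary III.2, the mean queue length is $O(1+\sqrt{T/\ell}/d+1/\delta)$, compared with $O(\sqrt{IT}+1/\delta)$ in [1].

## IV. Lower Bounds

For $B\ge0$, a policy *meets the budget $B$* if

$$
\sup_t\mathbb EQ(t)\le\rho+\max\{1,\rho/\delta\}+B.
$$

The first two terms are the bound of Theorem III.3 for the work-conserving case $V=0$.

Fix $d_1,d_2,J,\lambda,\mu$. We consider all instances with these dimensions and rates, at most $J$ server classes, any number of job classes, and any server counts with $n>\rho$. A policy may know everything except $\Theta$. The following theorem is proved in Appendix C.

**Theorem IV.1.** *Assume $2\le d_2\le J$, $\rho\ge2$ and $\lambda T\ge(D+\rho)^2$. Let $K'=\min\{K,e^{\min\{d_1,d_2\}/16}\}$. The following hold with a universal constant $c>0$.*

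*(a) Every policy has an instance on which $R(T)\ge c\sqrt{D\ell\rho T/\log d_2}$.*

*(b) There is an instance on which every policy that meets the budget $B$, even one that knows $\Theta$, has*

$$
R(T)\ge\frac c{\sqrt{\log K}}\left(\sqrt{K'\rho T/\mu}+\frac{K'\rho T}{B+\sqrt{K'\rho}}\right).
$$

Let $R^*(T,B)$ be the infimum of the worst-case regret over policies that meet the budget $B$ on every instance.

**Corollary IV.2 (Minimax tradeoff).** *Under the assumptions of Theorem IV.1, suppose that $K=O(1)$ or $\min\{d_1,d_2\}\ge16\log K$. Then, for all $B\ge0$,*

$$
R^*(T,B)=\widetilde\Theta\left(\sqrt{D\ell\rho T}+\sqrt{K\rho T/\mu}+\frac{K\rho T}{B+\sqrt{K\rho}}\right).
$$

*Proof.* The lower bound follows from Theorem IV.1, since $K'=\Theta(K)$. For the upper bound, apply Theorems III.1 and III.3 with $V=\min\{B/(2\rho),\sqrt{K\mu T/\rho}\}$, and use $(D+\rho)/\mu\le\sqrt{\rho T/\mu}$. ∎

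In particular, for fixed $\lambda,\mu$ and $d_1=d_2=d$, a budget of order $\sqrt{T/\ell}/d$ is necessary and sufficient for the optimal regret, up to logarithms.

## V. Conclusion

The regret of scheduling with bilinear rewards need not depend on the number of job classes or on the traffic slackness. Three costs remain: learning the parameter, fluctuation of the arriving work, and the queue budget. Algorithm 1 attains all three up to logarithms.

Our bounds on the last two costs do not match when $K$ is large and the dimension is much smaller than $\log K$. That regime, and class-dependent service rates, remain open.

## Appendix

### A. Proof of Theorem III.1

#### 1) Proof outline

We shift the rewards to be nonnegative, after which the pool can be ignored. This removes $\delta$ from the analysis. Lemmas A.1–A.3 show that the prices solve the allocation program approximately. Lemmas A.4 and A.5 bound the estimation error by the final bonus of an earlier epoch, plus a term that depends only on the job class. Lemma A.6 uses convexity of the program's value to turn these facts into a contraction across epochs.

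#### 2) Proof of the theorem

Let $f_{ij}=1+r_{ij}\in[0,2]$. For a table $g\in\mathbb R^{I\times J}$, define

$$
\Phi(g)=\max_{y\in\mathcal P}\langle g,y\rangle,\qquad
\mathcal P=\Big\{y\ge0:\ \sum_jy_{ij}\le\rho_i,\ \sum_iy_{ij}\le n_j\Big\}.
$$

The function $\Phi$ is convex and nondecreasing. Adding $\zeta_i\ge0$ to every entry of row $i$, for each $i$, increases it by at most $\sum_i\rho_i\zeta_i$. Also, $r^*+\rho\le\Phi(f)\le2\rho$. By (1) and $f\ge0$,

$$
R(T)\le T\Phi(f)-\mathbb E\big[\text{total $f$-value of units served from the lists by step $T$}\big]. \tag{3}
$$

Until the last paragraph of this proof, we condition on the warm-up and use the restarted clock. Thus $\alpha$ is fixed, the lists start empty, and future arrivals are independent of the conditioning.

Let $Y_j(t)$ and $X_j(t)$ be the lengths of list $j$ just before and just after the arrival in step $t$, with $X_j(0)=0$. If a job joins a list in step $t$, denote its class by $i_t$, its list by $j_t$, its service requirement by $\sigma_t$, and its price by $\pi_t=p_{j_t}(Y_{j_t}(t))$. Terms that refer to this job are zero in other steps. Put

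$$
\beta=\rho(1+V)/\mu,\qquad\kappa=\min\{K/V,\sqrt{K\rho}\}.
$$

**Lemma A.1.** *For all $t$, $\mathbb E\sum_jX_j(t)\le\mu\beta$.*

*Proof.* Since $X_j\le(1+V)n_j$, at least $X_j/(1+V)$ jobs of list $j$ are in service. Therefore

$$
\mathbb E\sum_jX_j(t+1)\le\Big(1-\frac\mu{1+V}\Big)\mathbb E\sum_jX_j(t)+\lambda,
$$

and the claim follows by induction. ∎

**Lemma A.2.** *For $1\le t_1\le t_2$,*

$$
\sum_{t=t_1}^{t_2}\mathbb E\Big[\sum_jn_jp_j(Y_j(t))-\frac{\pi_t}\mu\Big]\le34\beta+100\,t_2\kappa .
$$

*Proof.* Let $\Psi_j(x)=\sum_{y=0}^{x-1}p_j(y)$ and $\Psi(X)=\sum_jΨ_j(X_j)$. Then $\Psi(X(t))-\Psi(Y(t))=\pi_t$.

Condition on $X_j(t-1)=x$ and put $s=\min\{x,n_j\}$. Then $Y_j(t)=x-\Delta$ with $\Delta\sim\mathrm{Bin}(s,\mu)$. For $s\ge1$, let $\Delta'\sim\mathrm{Bin}(s-1,\mu)$. Since $p_j$ is nondecreasing and $\Delta'$ is stochastically smaller than $\Delta$,

$$
\begin{aligned}
\mathbb E[\Psi_j(x)-\Psi_j(x-\Delta)]&\ge\mathbb E[\Delta\, p_j(x-\Delta)]=\mu s\,\mathbb Ep_j(x-1-\Delta')\\
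&\ge\mu\,\mathbb E\big[\min\{Y_j(t),n_j\}\,p_j(Y_j(t)-1)\big].
\end{aligned}
$$

The resulting inequality is trivial for $s=0$.

Consider the difference $n_jp_j(y)-\min\{y,n_j\}p_j(y-1)$. It vanishes for $y\le n_j-s_j$. For larger $y$, it equals

$$
\frac{34}{h_j}\big[n_j+(n_j-y)^+(y-1-n_j+s_j)\big]\le\frac{34}{h_j}\Big(n_j+\frac{s_j^2}4\Big)\le42.5\,\frac{n_j}{h_j}.
$$

Call $j$ *active* if $Y_j(t)>n_j-s_j$, and let $S^{\rm L}=S^{\rm L}(t-1)$ be the number of list jobs served in step $t-1$. In that step, each active list had at least $n_j-s_j+1\ge\max\{1,3n_j/4\}$ jobs in service. Hence at most $\min\{J,S^{\rm L}\}$ lists are active, and their server counts sum to at most $4S^{\rm L}/3$. Using $h_j\ge\max\{Vn_j,\sqrt{n_j}/2\}$ and Cauchy–Schwarz, we get

$$
\sum_{j\text{ active}}\frac{n_j}{h_j}\le\frac4{\sqrt3}\,\phi(S^{\rm L}),\qquad
\phi(s)=\min\Big\{\frac JV,\frac sV,\sqrt{Js},s\Big\}.
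$$

It follows that

$$
\mathbb E\sum_jn_jp_j(Y_j(t))\le\frac1\mu\mathbb E\big[\Psi(X(t-1))-\Psi(X(t))+\pi_t\big]+100\,\mathbb E\phi(S^{\rm L}(t-1)).
$$

Sum over $t$. By Lemma A.1 and $0\le\Psi(X)\le34\sum_jX_j$, the telescoping part is at most $34\beta$. The function $\phi$ is nonnegative, concave and nondecreasing, with $\phi(\rho)=\kappa$. Jensen's inequality and (1), applied to list jobs, give $\sum_{t\le t_2}\mathbb E\phi(S^{\rm L}(t-1))\le t_2\kappa$. ∎

Let $\bar\Lambda_m$ be the value of $\Lambda$ at the end of epoch $m$, and let $\bar b^m$ be the corresponding table of bonuses. Define

$$
\chi_m=4DL_m(a_m+256L_m)/\mu+34\beta+200T_m\kappa .
$$

**Lemma A.3.** *Consider the first $N$ steps of epoch $m$, where $1\le N\le T_m$. Write $\Gamma(g)=\mu^{-1}\mathbb E\sum_tg_{i_tj_t}$, with the sum over these steps.*

*(a) If the table $g$ is determined before the epoch and its entries are at most a constant $G\ge0$, then $\Gamma(g)\le N\,\mathbb E\Phi(g)+G\beta$.*

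*(b) $N\,\mathbb E\Phi(\hat f^m+\bar b^m)\le\Gamma(\hat f^m)+\chi_m$.*

*Proof.* (a) Let $\mathcal H$ be the history before the epoch, and let $t_2$ be the last of the $N$ steps. Define $y$ so that $\mu Ny_{ij}$ is the expected number, given $\mathcal H$, of class-$i$ jobs that join list $j$ in these steps. Then $\Gamma(g)=N\mathbb E\langle g,y\rangle$ and $\sum_jy_{ij}\le\rho_i$.

Each such job either leaves before step $t_2$ or is counted in $X_j(t_2)$. Hence

$$
\sum_iy_{ij}\le n_j+\mathbb E[X_j(t_2)\mid\mathcal H]/(\mu N).
$$

Scaling down the overfull columns gives a point of $\mathcal P$. By Lemma A.1, the expected mass removed is at most $\beta/N$, which proves (a).

(b) For any table $g$ and prices $p_j\ge0$, the constraints of $\mathcal P$ give

$$
\Phi(g)\le\sum_i\rho_i\max_j(g_{ij}-p_j)^++\sum_jn_jp_j .
$$

Let $b(t)$ be the bonus table just before the arrival in step $t$. Apply the inequality to $g=\hat f^m+b(t)$ and the current prices. By the dispatch rule, the first sum is $1/\mu$ times the conditional mean of $g_{i_tj_t}-\pi_t$. Moreover, $b(t)\ge\bar b^m$, because $\Lambda$ increases within an epoch. Summing over $t$ and using Lemma A.2 with $t_2<2T_m$ yields

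$$
N\,\mathbb E\Phi(\hat f^m+\bar b^m)\le\Gamma(\hat f^m)+\frac1\mu\mathbb E\sum_tb_{i_tj_t}(t)+34\beta+200T_m\kappa .
$$

We bound the bonuses by the elliptical potential argument (see [17]). At each update, $\|x\|^2_{\Lambda^{-1}}=\min\{\tau_m,\|z_{ij}\|^2_{\Lambda^{-1}}\}\le1$, so the bonus is at most $(a_m+32/\tau_m)\|x\|^2_{\Lambda^{-1}}$. The update multiplies $\det\Lambda$ by $1+\|x\|^2_{\Lambda^{-1}}$. Since $u\le2\log(1+u)$ on $[0,1]$,

$$
\sum\|x\|^2_{\Lambda^{-1}}\le2\log\det(T_m\bar\Lambda_m)\le2D\log(1+T_m^2)\le4DL_m .
$$

This proves (b). ∎

The matrix $\Lambda$ counts jobs, whereas (2) counts service units. The next lemma compares the two, allowing for the effect of earlier service requirements on later dispatch decisions.

**Lemma A.4.** *Let $x_t$ be the update vector in step $t$. With probability at least $1-1/T_m$,*

$$
\bar\Lambda_m\preceq2T_m^{-1}\mathbf I+4\mu\sum_{t\text{ in epoch }m}\sigma_tx_tx_t^\top .
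$$

*Proof.* Number the steps of the epoch $s=1,\dots,T_m$. Let $\Lambda_s$ be the matrix after step $s$, with $\Lambda_0=T_m^{-1}\mathbf I$. Define

$$
N_s=\sum_{l\le s}(\tfrac12-\mu\sigma_l)x_lx_l^\top,\quad
W_s=\tau_m^{-1}\Lambda_s^{-1/2}N_s\Lambda_s^{-1/2},\quad
W_s'=\tau_m^{-1}\Lambda_{s-1}^{-1/2}N_s\Lambda_{s-1}^{-1/2}.
$$

Then $W_s'=W_{s-1}+(\frac12-\mu\sigma_s)yy^\top$, where $y=(\tau_m\Lambda_{s-1})^{-1/2}x_s$ has norm at most one. The requirement of the arriving job is independent of $(W_{s-1},y)$.

A geometric requirement $\sigma$ satisfies $\mathbb Ee^{-\mu\sigma}=\mu/(e^\mu-1+\mu)\le1/2$. By Jensen's inequality, $\mathbb Ee^{u(1/2-\mu\sigma)}\le1$ for all $u\in[0,1]$. Thus $\mathbb E\exp((\frac12-\mu\sigma)yy^\top)\preceq\mathbf I$ for fixed $y$. The Golden–Thompson inequality, $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A,A'$, now gives

$$
\mathbb E\operatorname{tr}e^{W_s'}\le\mathbb E\operatorname{tr}e^{W_{s-1}}.
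$$

Next, $W_s=PW_s'P^\top$ with $P=\Lambda_s^{-1/2}\Lambda_{s-1}^{1/2}$. We have $PP^\top\preceq\mathbf I$ and $\operatorname{tr}(\mathbf I-PP^\top)=\|x_s\|^2_{\Lambda_s^{-1}}\le1$.

Let $w$ be a unit eigenvector of $W_s$ and put $w'=P^\top w$. Its eigenvalue $w'^\top W_s'w'$ is a convex combination of the eigenvalues of $W_s'$ and of $0$, with weight $1-\|w'\|^2$ on $0$. By convexity,

$$
e^{w^\top W_sw}\le w'^\top e^{W_s'}w'+1-\|w'\|^2 .
$$

Summing over an eigenbasis gives

$$
\operatorname{tr}e^{W_s}\le\operatorname{tr}(Pe^{W_s'}P^\top)+1\le\operatorname{tr}e^{W_s'}+1.
$$

Hence $\mathbb E\operatorname{tr}e^{W_{T_m}}\le D+T_m$. By Markov's inequality, $W_{T_m}\preceq2L_m\mathbf I$ except with probability $(D+T_m)e^{-2L_m}\le1/T_m$. On this event $N_{T_m}\preceq\bar\Lambda_m/4$. Substituting $\sum_lx_lx_l^\top=\bar\Lambda_m-\Lambda_0$ gives the claim. ∎

Let $\varepsilon^m=\hat f^m-f$, so that $|\varepsilon^m_{ij}|\le2$, and put

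$$
\psi_m=1280\,\lambda\ell T_m/a_m+32\rho(V+8L_m)/\mu .
$$

**Lemma A.5.** *For each $m$ there are random variables $\zeta_i\ge0$ such that*

$$
8|\varepsilon^{m+2}_{ij}|\le\tfrac12\bar b^m_{ij}+\zeta_i\quad\text{for all }i,j,\qquad
T_m\sum_i\rho_i\mathbb E\zeta_i\le\psi_m .
$$

*Proof.* If $\mu T_m<2V+16L_m$, take $\zeta_i=16$. Assume otherwise, and write $M=M_{m+2}$.

*The samples arrive in time.* A job that joins list $j$ enters service once at most $\lfloor Vn_j\rfloor$ jobs have left that list, and it is never interrupted afterwards. All $n_j$ servers are busy with the list while it waits. By the Chernoff bound, it waits more than $T_m$ steps with probability at most

$$
\mathbb P\big(\mathrm{Bin}(n_jT_m,\mu)\le Vn_j\big)\le e^{-\mu T_m/8}\le e^{-2L_m}.
$$

Its requirement exceeds $T_m$ with probability at most $e^{-\mu T_m}\le e^{-2L_m}$. So all list jobs of epoch $m$ finish before epoch $m+2$, except with probability $2T_me^{-2L_m}\le1/T_m$.

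Let $\mathcal G$ be the event that they all finish and the conclusion of Lemma A.4 holds. Then $\mathbb P(\mathcal G^c)\le2/T_m$. On $\mathcal G$, we have $M\succeq\mathbf I+\sum_t\sigma_tx_tx_t^\top$. Since $1/T_m\le\mu$, this gives

$$
\bar\Lambda_m\preceq4\mu M. \tag{4}
$$

*The design is independent of its noise.* The rewards of jobs that arrive in epoch $m$ influence no decision before epoch $m+2$. Condition on all arrivals, all service requirements, and the rewards of jobs that arrived before epoch $m$. This fixes the features in (2) and leaves their noises $\eta$ independent and 1-sub-Gaussian.

Put $w=M^{-1/2}\sum z\eta$. Then $\omega^\top w$ is 1-sub-Gaussian for each fixed unit vector $\omega$, and $\hat\theta_{m+2}-\theta=M^{-1/2}w-M^{-1}\theta$. Let $\omega_{ij}$ be the unit vector along $M^{-1/2}z_{ij}$, or zero if $z_{ij}=0$. Since $M\succeq\mathbf I$ and projection does not increase the error,

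$$
|\varepsilon^{m+2}_{ij}|\le\sqrt{Z_i}\,\|z_{ij}\|_{M^{-1}},\qquad Z_i=2+2\max_j(\omega_{ij}^\top w)^2 .
$$

We bound the expected maximum in two ways. For fixed $i$, bilinearity places all $\omega_{ij}$ in one subspace of dimension at most $d_2$. Projecting $w$ onto it shows that the expected maximum is at most $d_2$. Also, a 1-sub-Gaussian variable $X$ satisfies $\mathbb Ee^{X^2/4}\le\sqrt2$, so Jensen's inequality gives the bound $4\log(\sqrt2J)$. Hence $\mathbb EZ_i\le10\ell$. No union bound over $i$ is needed.

*Conclusion.* On $\mathcal G$, (4) implies

$$
8|\varepsilon^{m+2}_{ij}|\le16\sqrt{\mu Z_i}\,\|z_{ij}\|_{\bar\Lambda_m^{-1}}\le\frac{a_m}2\|z_{ij}\|^2_{\bar\Lambda_m^{-1}}+\frac{128\mu Z_i}{a_m}.
$$

The left side is always at most $16$, which covers both $\mathcal G^c$ and the case $\bar b^m_{ij}=32$. Thus $\zeta_i=128\mu Z_i/a_m+16\cdot\mathbf 1_{\mathcal G^c}$ has both required properties. ∎

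We measure the estimation error by

$$
\mathcal E_m=\mathbb E\Phi(f+8|\varepsilon^m|)-\Phi(f)\in[0,16\rho],
$$

where the absolute value is taken entrywise.

**Lemma A.6.** *With the notation of Lemma A.3,*

$$
N\Phi(f)-\Gamma(f)\le\tfrac12T_m\mathcal E_m+2\chi_m+4\beta, \tag{5}
$$

$$
T_{m+2}\mathcal E_{m+2}\le\tfrac12T_m\mathcal E_m+2\chi_m+4\beta+4\psi_m . \tag{6}
$$

*Proof.* Monotonicity and convexity of $\Phi$ give

$$
\mathbb E\Phi(f+s\varepsilon^m)\le\Phi(f)+|s|\,\mathcal E_m/8\qquad\text{for }|s|\le8. \tag{7}
$$

Convexity also gives $\mathbb E\Phi(\hat f^m)\ge2\Phi(f)-\mathbb E\Phi(f-\varepsilon^m)\ge\Phi(f)-\mathcal E_m/8$. Since $\bar b^m\ge0$ and $f+2\varepsilon^m\le4$, Lemma A.3 yields

$$
\Gamma(\hat f^m)\ge N\Phi(f)-N\mathcal E_m/8-\chi_m,\qquad
\Gamma(f+2\varepsilon^m)\le N\Phi(f)+N\mathcal E_m/4+4\beta .
$$

Now (5) follows from the identity $\Gamma(f)=2\Gamma(\hat f^m)-\Gamma(f+2\varepsilon^m)$.

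For (6), take $N=T_m$. Both parts of Lemma A.3, together with (7), give

$$
\mathbb E\Phi(\hat f^m+\bar b^m)\le\Phi(f)+\mathcal E_m/8+(\chi_m+2\beta)/T_m .
$$

The table $f+\bar b^m/2$ is the midpoint of $\hat f^m+\bar b^m$ and $f-\varepsilon^m$. By convexity and (7),

$$
\mathbb E\Phi(f+\bar b^m/2)\le\Phi(f)+\mathcal E_m/8+(\chi_m/2+\beta)/T_m .
$$

Lemma A.5 then gives $\mathcal E_{m+2}\le\mathcal E_m/8+(\chi_m/2+\beta+\psi_m)/T_m$. Multiply by $T_{m+2}=4T_m$. ∎

We now complete the proof. Sums over $m$ below range over the $O(L)$ epochs with $T_m\le T$. Summing (6) gives

$$
\sum_mT_m\mathcal E_m\le96\rho+\sum_m(4\chi_m+8\beta+8\psi_m).
$$

A job's requirement is independent of its placement. The expected $f$-value of all work that joins the lists by step $T$ is therefore $\mu^{-1}\mathbb E\sum_{t\le T}f_{i_tj_t}$. By memorylessness and Lemma A.1, the part left unserved after step $T$ has expected value at most $2\beta$. Applying (5) to each epoch, we bound the right side of (3), on the restarted clock, by a constant times

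$$
\sum_m(\chi_m+\psi_m)=O\left(\Big(\frac\alpha\mu+\frac\lambda\alpha\Big)\sqrt{D\ell TL}+\kappa T+\frac{\rho(V+L)L+DL^3}\mu\right).
$$

This bound increases with $T$, so it also covers the shorter horizon left after the warm-up.

It remains to average over the warm-up. Its steps contribute at most $2\rho\,\mathbb E(t_0+\sigma_0)=2(1+\rho)/\mu$ to (3). The variables $t_0$ and $\sigma_0$ are independent and geometric, with parameters $\lambda$ and $\mu$. If $G$ is geometric with parameter $q$, then $\mathbb E\sqrt G\le q^{-1/2}$. Also, $\mathbb P(qG\le x)\le x$ implies $\mathbb EG^{-1/2}\le2\sqrt q$. Hence $\mathbb E[\alpha/\mu+\lambda/\alpha]\le5\sqrt\rho$, which proves the theorem. ∎

### B. Proof of Theorem III.3

As in [1], [2], we compare the total queue with a scalar queue. We use the original clock. Put $k=\min\{n,\lceil2\rho\rceil\}>\rho$ and $h=\lfloor V(k-1)\rfloor\le2\rho V$.

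If $S(t)<k$, some server is idle, so no pool job is waiting. A list with waiting jobs occupies all its $n_j$ servers and has at most $Vn_j$ jobs waiting. Thus $Q(t)-S(t)\le\lfloor VS(t)\rfloor\le h$. In every case,

$$
S(t)\ge\min\{k,Q(t)-h\}. \tag{8}
$$

Represent the number of departures in step $t$ as $\sum_{l=1}^{S(t)}\omega_{t,l}$, where the $\omega_{t,l}$ are independent Bernoulli$(\mu)$ variables. Define

$$
g_t(q)=q-\sum_{l=1}^{\min\{q,k\}}\omega_{t,l},\qquad Q^\circ(t+1)=g_t(Q^\circ(t))+A(t+1),\qquad Q^\circ(0)=0,
$$

where $A(t)$ indicates an arrival and empty sums are zero. The map $g_t$ is nondecreasing on the integers. By (8) and induction, $Q(t)-h\le Q^\circ(t)$. Monotonicity and the empty start also show that $\mathbb EQ^\circ(t)$ is nondecreasing in $t$.

Given $Q^\circ(t)=q$, put $s=\min\{q,k\}$. The drift of $(Q^\circ-\rho)^2$ is

$$
2\mu(q-\rho)(\rho-s)+\mu^2(\rho-s)^2+\lambda(1-\lambda)+\mu(1-\mu)s .
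$$

Since $(q-\rho)(\rho-s)=-(k-\rho)(q-s)-(s-\rho)^2$, the drift is at most $-2\mu(k-\rho)(q-s)+\lambda+\mu s$. Summing over time and applying (1) to $Q^\circ$ gives

$$
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb EQ^\circ(t)\le\rho+\frac\rho{k-\rho}\le\rho+\max\{1,\rho/\delta\}.
$$

By monotonicity, this bounds $\mathbb EQ^\circ(t)$ for every $t$. Adding $h$ completes the proof. ∎

### C. Proof of Theorem IV.1

#### 1) The cost of learning

We adapt the standard product construction for bandit lower bounds (see [17]) to a random number of samples. Let

$$
q=\max\big\{1,\lfloor\min\{d_2/2,\ \log J/\log d_2\}\rfloor\big\},\qquad k=\lfloor d_2/q\rfloor .
$$

Then $k\ge2$, $k^q\le J$, $d_2/2\le qk\le d_2$ and $q=\Omega(\ell/\log d_2)$.

Take $d_1$ job classes, with $u_i=\mathbf e_i$ and $\rho_i=\rho/d_1$. Index the server classes by $j\in\{1,\dots,k\}^q$. Each has $\lceil2\rho\rceil$ servers and the feature vector $v_j=q^{-1/2}(\mathbf e_{j_1},\dots,\mathbf e_{j_q})$, padded with zeros.

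Put $N=\rho T/d_1$ and $\gamma=\sqrt{k/N}/10$. For $\omega\in\{0,\dots,k\}^{d_1\times q}$, let the noise be standard Gaussian and set

$$
r_{ij}=\gamma\sum_{b=1}^q\mathbf 1\{j_b=\omega_{ib}\}.
$$

These rewards are bilinear, with $\|\theta\|_2^2\le d_1q^2\gamma^2\le D^2/(\rho T)\le1$.

Let $N_{iba}$ count the class-$i$ units served by step $T$ on servers with $j_b=a$. If $\omega$ has no zero entry, then $r^*=\rho q\gamma$ and

$$
R(T)=\gamma\sum_{i,b}\big(N-\mathbb E_\omega N_{ib\omega_{ib}}\big). \tag{9}
$$

Fix $(i,b)$ and all other entries of $\omega$. Write $\mathbb P_a$ for the law of the history when $\omega_{ib}=a$, and abbreviate $N_a=N_{iba}$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\gamma^2\mathbb E_0N_a/2$.

The sum $\sum_aN_a$ is at most the class-$i$ work that arrives by step $T$. Under each law, this work has mean $N$ and second moment at most $N^2+2N/\mu\le3N^2$. By Cauchy–Schwarz and the inequality $\int(\sqrt{d\mathbb P_a}-\sqrt{d\mathbb P_0})^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$,

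$$
\mathbb E_aN_a-\mathbb E_0N_a\le\sqrt{2(\mathbb E_aN_a^2+\mathbb E_0N_a^2)\,\mathrm{KL}(\mathbb P_0\|\mathbb P_a)}\le N\gamma\sqrt{6\,\mathbb E_0N_a}.
$$

Averaging over $a=1,\dots,k$ gives

$$
\frac1k\sum_a\mathbb E_aN_a\le\frac Nk+N\gamma\sqrt{6N/k}\le\frac{3N}4 .
$$

The average of (9) over $\omega\in\{1,\dots,k\}^{d_1\times q}$ is therefore at least

$$
\frac{\gamma d_1qN}4=\frac1{40}\sqrt{q^2kd_1\rho T}=\Omega\Big(\sqrt{D\ell\rho T/\log d_2}\Big).
$$

This proves (a). ∎

#### 2) The cost of queue control

*The instance.* Let

$$
k=\min\big\{J-1,\ \lfloor\rho/2\rfloor,\ \lfloor e^{\min\{d_1,d_2\}/16}\rfloor\big\},\qquad\nu=\lfloor\rho/(2k)\rfloor .
$$

Then $K'/4\le k\le K'$, $\nu\ge1$ and $\rho/4\le k\nu\le\rho/2$.

Put $d'=\max\{1,\lceil16\log k\rceil\}\le\min\{d_1,d_2\}$. There are unit vectors $w_1,\dots,w_k\in\mathbb R^{d'}$ whose pairwise inner products are at most $1/2$. Indeed, for independent normalized sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $e^{-d'/8}\le k^{-2}$.

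For $1\le i\le k$, set $u_i=v_i=w_i$ and $\rho_i=n_i=\nu$. Add a job class $0$ with load $\rho_0=\rho-k\nu$ and a server class $0$ with $\lceil2\rho\rceil$ servers, both with zero features. Let $\Theta=\gamma\mathbf I_{d'}$ with $\gamma=1/\sqrt{d'}$. Pad all vectors and $\Theta$ with zeros. Then $\|\theta\|_2=1$, $\delta\ge\rho$ and $r^*=k\nu\gamma$.

Sums over $i,t$ below range over $1\le i\le k$ and $1\le t\le T$. Define

$$
U=\sum_{i,t}\mathbb E|\nu-S_i(t)|,\qquad W=\sum_{i,t}\mathbb E|Q_i(t)-\nu|,\qquad W_0=\sum_{i,t}\mathbb E[Q_i(t)-\nu].
$$

Since $S_i\le Q_i$, we have $W\le W_0+2U$.

Class $i$ earns $\gamma$ per unit on its own $\nu$ servers and at most $\gamma/2$ elsewhere. Its shortfall from $\nu\gamma$ in one step is thus at least

$$
\frac\gamma2\big[(\nu-S_i)+(\nu-S_i)^+\big]=\frac\gamma4|\nu-S_i|+\frac{3\gamma}4(\nu-S_i).
$$

By (1),

$$
R(T)\ge\gamma U/4. \tag{10}
$$

*Steady service forces a fluctuating queue.* For $h\ge1$, let $F(x)=\sqrt{h^2+(x-\nu)^2}$. This function is convex and 1-Lipschitz, and $F''(x)\ge1/(12h)$ whenever $|x-\nu|\le2h$.

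Condition on the history and the assignment in step $t$. The class-$i$ departures have mean $\mu S_i(t)$. They are independent of the next class-$i$ arrival indicator $A_i$, which has mean $\mu\nu\le1/2$ and variance at least $\mu\nu/2$. Apply Jensen's inequality to the departures, then the Lipschitz bound, then Taylor's theorem. With conditional expectations,

$$
\begin{aligned}
\mathbb EF(Q_i(t+1))&\ge\mathbb EF(Q_i(t)+A_i-\mu\nu)-\mu|\nu-S_i(t)|\\
&\ge F(Q_i(t))+\frac{\mu\nu}{48h}\mathbf 1\{|Q_i(t)-\nu|\le h\}-\mu|\nu-S_i(t)| .
\end{aligned}
\tag{11}
$$

Counting arrivals and departures gives

$$
\mathbb EQ_i(t)=\mu\nu+\mu\sum_{s<t}\mathbb E[\nu-S_i(s)]. \tag{12}
$$

The variable $Q_i(T+1)$ is an arrival indicator, distributed as $Q_i(1)$, plus a nonnegative backlog. By (12) and the Lipschitz bound, $\sum_i\mathbb E[F(Q_i(T+1))-F(Q_i(1))]\le\mu U$. Summing (11) and using Markov's inequality now gives

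$$
2U\ge\frac\nu{48h}\Big(kT-\frac Wh\Big).
$$

With $h=1+2W/(kT)$, we obtain

$$
U(kT+2W)\ge\frac{\nu k^2T^2}{192}\ge\frac{k\rho T^2}{768}. \tag{13}
$$

We finish by bounding $W$ in two ways. Note that $\lambda T\ge\rho^2$ implies $\mu T\ge\rho\ge2$.

*Using the budget.* Since $S_0\le Q_0$, we have $\mathbb EQ_0(t+1)\ge(1-\mu)\mathbb EQ_0(t)+\mu\rho_0$. Hence $\sum_t\mathbb EQ_0(t)\ge\rho_0T-\rho_0/\mu$. The budget gives $\sum_t\mathbb EQ(t)\le(\rho+1+B)T$, so $W_0\le(B+2)T$. With $u=U/T$, (13) becomes

$$
u(k+2B+4+4u)\ge k\rho/768 .
$$

Either $u\ge\sqrt{k\rho}$, or the factor in parentheses is at most $2B+9\sqrt{k\rho}$. In both cases,

$$
U=\Omega\Big(\frac{k\rho T}{B+\sqrt{k\rho}}\Big).
$$

*Using the horizon.* By (12), $W_0\le\mu TU$, so $W\le2\mu TU$. Then (13) gives $kU+4\mu U^2\ge k\rho T/768$. Since $\lambda T\ge k$,

$$
U=\Omega\big(\min\{\rho T,\sqrt{k\rho T/\mu}\}\big)=\Omega\big(\sqrt{k\rho T/\mu}\big).
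$$

Substituting both bounds into (10), and using $K'/4\le k\le K'$ and $\gamma=\Omega(1/\sqrt{\log K})$, proves (b). ∎
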